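# Sharp Gain Threshold and Convergence Time of a Discrete-Time Projection Neural Network for Sparse Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The discrete-time projection neural network of Xu, Liu, and Huang solves a basis pursuit denoising problem with weight $\lambda$. It was proved convergent, without a rate, for gains $\alpha<1/[2(1+\lambda)]$. This paper shows that, for every full row rank $m\times n$ dictionary and every measurement vector, the network is stable and globally convergent for $\alpha<\alpha^*=4/(2+3\lambda)$. For initial states within distance $\rho$ of the equilibria, the number of iterations needed to divide that distance by four is at most an absolute constant times $1/(\alpha\lambda)+1/(1-\alpha/\alpha^*)+\Gamma(\rho)/\alpha$. Here $\Gamma(\rho)$ is the inverse quadratic growth constant of the objective within radius $\rho$. Neither uniqueness of the solution nor strict complementarity is assumed. On every instance with fewer than $\min\{m,n-m\}$ saturated outputs at equilibrium, the gain condition is also necessary, and the iteration bound is attained up to an absolute constant for all $\rho>0$ and $\alpha<\alpha^*$. For noiseless sparse signals under a restricted isometry condition, the bound becomes explicit.**

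***Index Terms*—Basis pursuit denoising, convergence rate, lower bound, projection neural network, quadratic growth, stability.**

## I. Introduction

Sparse signal reconstruction seeks a vector $x\in\mathbb R^n$ with few nonzero entries from measurements $b=Ax$, where $A\in\mathbb R^{m\times n}$ has full row rank. A standard approach is $L_1$-minimization [1]. Put $P=A^\top(AA^\top)^{-1}A$ and $q=A^\top(AA^\top)^{-1}b$. Then $P$ is an orthogonal projector, and $Ax=b$ is equivalent to $Px=q$ [2]. Penalizing this constraint gives the basis pursuit denoising (BPDN) problem

$$\text{minimize}\quad F(x)=\tfrac12\|Px-q\|^2+\lambda\|x\|_1 \tag{1}$$

where $\lambda>0$ and $\|\cdot\|$ is the $L_2$-norm. Xu, Liu, and Huang [3] solve (1) with the network

$$\begin{cases}x_{k+1}=x_k-\alpha\big(Px_k-q+\lambda g(y_k+x_k)\big)\\ y_{k+1}=g(y_k+x_{k+1})\end{cases} \tag{2}$$

where $\alpha>0$ is the gain and $g$ is the projection onto $\Omega=[-1,1]^n$. Their main theorem gives Lyapunov stability and global convergence for $\alpha<1/[2(1+\lambda)]$. Its proof uses the invariance principle and yields no rate.

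Modified networks with large steps have been developed for constrained $L_1$-minimization [4]. In optimization, (2) is related to the predictor-corrector method of Chen and Teboulle [5] and to the primal-dual fixed-point method [6]. Step-size bounds have been enlarged by a factor $4/3$ for the linearized augmented Lagrangian method [7] and for several primal-dual methods [8]–[10]. The closest result is that of Li and Yan [8]. If $g$ is replaced by the identity, then (2) is an instance of their algorithm, and their condition reduces to $\alpha<4/(2+3\lambda)$. Their analysis does not cover the two saturations in (2). Such an extension is not automatic, since a second nonsmooth term can shrink the step-size region of other splittings [11].

Linear rates for primal-dual methods are usually derived from an error bound for the whole saddle-point system [12]–[14]. Lu and Yang [14] show that their rate for the primal-dual hybrid gradient method is attained on a constructed instance. For the proximal gradient method, quadratic growth of the objective gives a linear rate [15]. For continuous-time competitive networks, a linear decay followed by an exponential one is established in [16]. These results concern other iterations, and they do not determine the speed of (2) on a given instance.

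This paper determines that speed up to absolute constants on a broad class of instances. Let $\alpha^*=4/(2+3\lambda)$, and let $\Gamma(\rho)$ be the inverse quadratic growth constant of $F$ within distance $\rho$ of its minimizers. For $\alpha<\alpha^*$ define

$$\tau(\rho)=\frac1{\alpha\lambda}+\frac1{1-\alpha/\alpha^*}+\frac{\Gamma(\rho)}{\alpha}. \tag{3}$$

Let $T(\rho)$ be the worst-case number of iterations needed to divide the distance to the equilibria by four, starting within distance $\rho$. Precise definitions are given in Section II-B.

Theorem 1 shows that on every instance the network converges for $\alpha<\alpha^*$, with $T(\rho)\le7000\,\tau(\rho)$. Theorem 2 shows that, if fewer than $\min\{m,n-m\}$ outputs are saturated at equilibrium, then $\alpha^*$ cannot be increased and $T(\rho)\ge\tau(\rho)/43$. Thus a small weight, a gain near the threshold, and poor conditioning have costs that add rather than multiply. The only geometric quantity involved is the growth of the primal objective.

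Section II describes the network and proves the upper and lower bounds. Section III evaluates them for sparse signals under a restricted isometry condition. Section IV concludes the paper.

## II. Discrete-Time Projection Neural Network

### A. Projection Operator

The activation function acts componentwise by $g(a)_i=\max\{-1,\min\{1,a_i\}\}$. The following standard properties can be checked one coordinate at a time.

*Lemma 1:* Let $a,a'\in\mathbb R^n$.

(i) The vector $v=a-g(a)$ satisfies $\langle v,g(a)\rangle=\|v\|_1\ge\langle v,z\rangle$ for all $z\in\Omega$.

(ii) If $d=a'-a$, $t=g(a')-g(a)$, and $s=d-t$, then $\langle s,t\rangle\ge0$. Consequently, $\|s\|\le\|d\|$, $\|t\|\le\|d\|$, and $\langle s,d\rangle\ge\|s\|^2$.

### B. Neural Network Model

The set $X^*$ of minimizers of (1) is nonempty, compact, and convex. Denote the projection onto it by $\Pi$. By [3, Th. 1], $x^*\in X^*$ if and only if some $y^*$ satisfies

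$$Px^*-q+\lambda y^*=0,\qquad y^*=g(y^*+x^*). \tag{4}$$

The loss is strictly convex in $Px$, so $Px^*$ and $y^*$ are the same for all minimizers. Hence the equilibria of (2) form the set $X^*\times\{y^*\}$. The saturated outputs are indexed by

$$E=\{i:|y_i^*|=1\}.$$

Every minimizer vanishes outside $E$.

Throughout the paper,

$$\beta=\alpha\lambda,\qquad \kappa=1-\frac{\alpha}{\alpha^*}=1-\frac\alpha2-\frac{3\beta}4 .$$

If $\kappa>0$, then $\alpha<2$ and $\beta<4/3$. The distance to the equilibria is measured with the weights of the Lyapunov function in [3]:

$$\Delta_k=\big(\operatorname{dist}(x_k,X^*)^2+\beta\|y_k-y^*\|^2\big)^{1/2}.$$

For $\rho>0$, the *convergence time* $T(\rho)$ is the least integer $T\ge1$ such that every trajectory with $\Delta_0\le\rho$ satisfies $\Delta_k\le\Delta_0/4$ for all $k\ge T$.

For $x^*\in X^*$, $x\in\mathbb R^n$, and $z\in\Omega$, define the nonnegative gaps

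$$\Phi(x)=\|x\|_1-\langle y^*,x\rangle,\qquad \Psi(z)=\langle x^*,y^*-z\rangle .$$

Since $\langle z,x\rangle\le\|x\|_1$, they satisfy

$$\langle z-y^*,x-x^*\rangle\le\Phi(x)+\Psi(z). \tag{5}$$

Expanding (1) and using (4) gives

$$G(x):=F(x)-\min F=\tfrac12\|P(x-x^*)\|^2+\lambda\Phi(x). \tag{6}$$

The inverse growth constant in (3) is

$$\Gamma(\rho)=\sup\left\{\frac{\operatorname{dist}(x,X^*)^2}{G(x)}:\ 0<\operatorname{dist}(x,X^*)\le\rho\right\}.$$

It does not depend on $\alpha$.

*Lemma 2:* There is a constant $H$, depending on $A$, $b$, and $\lambda$, such that $\Gamma(\rho)\le\max\{8H^2,2H\rho/\lambda\}$ for all $\rho>0$. Moreover, for all $x$,

$$\min\{\operatorname{dist}(x,X^*),\rho\}^2\le\Gamma(\rho)\,G(x). \tag{7}$$

*Proof:* By (6), $X^*$ is the solution set of the linear system

$$P(x-x^*)=0,\qquad \langle a-y^*,x\rangle\le0\quad\text{for all }a\in\{-1,1\}^n .$$

Hoffman's theorem [17] states that the distance to the solution set of a consistent finite linear system is at most a constant times the largest constraint violation. Therefore

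$$\operatorname{dist}(x,X^*)\le H\big(\|P(x-x^*)\|+\Phi(x)\big)\le H\big(\sqrt{2G(x)}+G(x)/\lambda\big).$$

One of the last two terms is at least half of the distance, which gives the bound on $\Gamma$.

Inequality (7) holds by definition when $\operatorname{dist}(x,X^*)\le\rho$. Otherwise, let $x'$ be the point of the segment from $\Pi x$ to $x$ at distance $\rho$ from $\Pi x$. Then $\operatorname{dist}(x',X^*)=\rho$, and $G(x)\ge G(x')$ by convexity. ■

### C. Convergence Analysis

Assume $\kappa>0$ in this subsection. Along a trajectory, define

$$z_k=g(y_k+x_k),\qquad d_k=x_{k+1}-x_k,\qquad r_k=z_k-y_k,$$

$$t_k=y_{k+1}-z_k,\qquad s_k=d_k-t_k,\qquad v_{k+1}=y_k+x_{k+1}-y_{k+1}.$$

Lemma 1(ii) applies to $d_k,t_k,s_k$. For a chosen $x^*\in X^*$, the errors are

$$e_k=x_k-x^*,\qquad w_k=\tfrac12(e_k+e_{k+1}),\qquad \eta_k=y_k-y^*,\qquad \zeta_k=z_k-y^* .$$

From (2) and (4),

$$d_k=-\alpha Pe_k-\beta\zeta_k,\qquad\text{equivalently}\qquad \big(I-\tfrac\alpha2P\big)d_k=-\alpha Pw_k-\beta\zeta_k. \tag{8}$$

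The Lyapunov function of [3] is $U_k=\|e_k\|^2+\beta\|\eta_k\|^2$. As in the large-step analyses [7], [9], we add a term that records the preceding step. Let $V_k=U_k+M_k$, where

$$M_0=\max\{0,\tfrac12\|d_0\|^2-\beta\|r_0\|^2\},\qquad M_{k+1}=\big(\tfrac12-\tfrac\beta4\big)\|d_k\|^2+\beta\|s_k\|^2 .$$

These terms are nonnegative and independent of $x^*$. Finally, put $N=(1-\frac{3\beta}4)I-\frac\alpha2P$, so that $\kappa I\preceq N\preceq I$, and define

$$D_k=2\alpha\|Pw_k\|^2+\langle d_k,Nd_k\rangle+2\beta\Phi(v_{k+1})+2\beta\Psi(z_k).$$

*Lemma 3:* For every $x^*\in X^*$, the following inequalities hold.

(i) $V_{k+1}+D_k\le V_k$ for all $k\ge0$.

(ii) $V_0\le3U_0$.

(iii) If $y_0=y^*$, then $V_0\le\|e_0\|^2+\alpha\|Pe_0\|^2$.

Lemma 3 is proved in the Appendix. It implies that

$$W_k:=\min_{x^*\in X^*}V_k=\Delta_k^2+M_k$$

is nonincreasing, with $W_0\le3\Delta_0^2$.

The next lemma is the main step. It bounds the energy by the dissipation over a window of iterations, using the accumulated error as a test vector. Time-integrated variables play a similar role in energy estimates for wave equations [18]. Here, (5) makes the argument work regardless of which neurons saturate.

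*Lemma 4:* If $\Delta_0\le\rho$ and $L\ge100\,\tau(\rho)$ is an integer, then $W_{j+L}\le\frac{15}{16}W_j$ for all $j\ge0$.

*Proof:* Write $\tau=\tau(\rho)=1/\beta+1/\kappa+\Gamma/\alpha$ with $\Gamma=\Gamma(\rho)$. Since $\beta+\kappa<4/3$, we have $\tau\ge4/(\beta+\kappa)>3$.

Relabel the indices so that the window is $0,\dots,L$, keeping the values of $M_k$. Choose $x^*=\Pi x_0$ and set

$$R^2=W_0\le3\rho^2,\qquad \delta=W_0-W_L\in[0,R^2].$$

We may assume $R>0$. By Lemma 3(i), for $0\le k\le L$,

$$R^2-\delta\le W_k\le V_k\le R^2,\qquad \sum_{i=0}^{L-1}D_i\le\delta. \tag{9}$$

In particular,

$$\|e_k\|\le R,\qquad \sqrt\beta\|\eta_k\|\le R,\qquad \frac1L\sum_{i=0}^{L-1}\tau D_i\le\frac{R^2}{100}. \tag{10}$$

*Step 1: Pointwise estimates.* Since $0\preceq N\preceq I$, the Cauchy–Schwarz inequality gives

$$\|Nd_k\|+\alpha\|Pw_k\|\le\sqrt{(1+\alpha/2)D_k}\le\sqrt{2D_k}.$$

Also, $\kappa\|d_k\|^2\le D_k$. By (8), $\beta\zeta_k=-Nd_k-\alpha Pw_k-\frac{3\beta}4d_k$. As $\frac34\sqrt\beta<1$, it follows that

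$$\sqrt\beta\|\zeta_k\|\le\big(\sqrt{2/\beta}+\sqrt{1/\kappa}\big)\sqrt{D_k}.$$

Hence

$$\|d_k\|^2\le\tau D_k,\qquad \beta\|\zeta_k\|^2\le3\tau D_k. \tag{11}$$

Using $\eta_{k+1}=\zeta_k+t_k$ and Lemma 1(ii), we obtain

$$V_{k+1}-\|e_{k+1}\|^2\le2\beta\|\zeta_k\|^2+\big(\tfrac12+\tfrac{11\beta}4\big)\|d_k\|^2\le11\tau D_k. \tag{12}$$

*Step 2: The average state.* Let $\bar x$ and $\bar v$ be the averages of $x_k$ and $v_k$ over $1\le k\le L$. Let $\bar w$ be the average of $w_k$ over $0\le k<L$. Then

$$\bar x-\bar v=\frac{\eta_L-\eta_0}{L},\qquad \bar x-x^*=\bar w+\frac{e_L-e_0}{2L}.$$

Convexity and (9) give

$$\|P\bar w\|^2\le\frac{\delta}{2\alpha L},\qquad \lambda\Phi(\bar v)\le\frac{\delta}{2\alpha L}. \tag{13}$$

The definition of $\tau$ implies

$$\Gamma/\alpha\le\tau,\qquad \sqrt\Gamma\le\sqrt{2\tau}\le\tau,\qquad \sqrt{\Gamma/\beta}=\sqrt\alpha\sqrt{(\Gamma/\alpha)(1/\beta)}\le\tau/\sqrt2 .$$

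Thus, by (10) and (13),

$$\sqrt\Gamma\,\|P(\bar v-x^*)\|\le\Big(\frac1{\sqrt{200}}+\frac1{100}+\frac{\sqrt2}{100}\Big)R\le\frac R{10},\qquad \Gamma\lambda\Phi(\bar v)\le\frac{R^2}{200}.$$

By (6), $\Gamma G(\bar v)\le R^2/100$. Since $R/10<\rho$, inequality (7) yields $\operatorname{dist}(\bar v,X^*)\le R/10$. Moreover, $\|\bar x-\bar v\|\le2R/(\sqrt\beta L)\le R/50$. Hence $\operatorname{dist}(\bar x,X^*)\le0.12R$.

The function $x\mapsto\|x-x^*\|^2-\|x-\Pi\bar x\|^2$ is affine. At each $x_k$ in the window, its value is at most $V_k-W_k\le\delta$. The same bound therefore holds at $\bar x$, and

$$\|\bar x-x^*\|\le\sqrt\delta+0.12R. \tag{14}$$

*Step 3: The accumulated error.* Put $p_0=0$ and $p_k=\sum_{i=1}^ke_i$. Summing the identity

$$\langle e_{k+1},p_{k+1}\rangle-\langle e_k,p_k\rangle=\|e_{k+1}\|^2+\langle d_k,p_k\rangle$$

and using (8) gives

$$\frac1L\sum_{k=1}^L\|e_k\|^2=\langle e_L,\bar x-x^*\rangle+\frac\alpha L\sum_{k=1}^{L-1}\langle Pe_k,p_k\rangle+\frac\beta L\sum_{k=1}^{L-1}\langle\zeta_k,p_k\rangle. \tag{15}$$

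By (14), the first term on the right is at most $R\sqrt\delta+0.12R^2$.

The second term equals

$$\frac\alpha{2L}\|Pp_{L-1}\|^2+\frac\alpha{2L}\sum_{k=1}^{L-1}\|Pe_k\|^2 .$$

Since $p_{L-1}=L\bar w-(e_0+e_L)/2$, inequalities (10) and (13) give $\frac\alpha2\|Pp_{L-1}\|^2\le L\delta/2+2R^2$. Since $e_k=w_k-d_k/2$, we also have

$$\tfrac\alpha2\|Pe_k\|^2\le\alpha\|Pw_k\|^2+\tfrac\alpha4\|d_k\|^2\le\tau D_k .$$

As $L>300$, the second term in (15) is at most $\delta/2+0.02R^2$.

For the third term, write $p_k=\eta_k-\eta_0+\sum_{i=1}^k(v_i-x^*)$. By (5), (10), (11), and then (9),

$$\beta\langle\zeta_k,p_k\rangle\le2R\sqrt{3\tau D_k}+\beta\sum_{i=1}^k\Phi(v_i)+k\beta\Psi(z_k).$$

Averaging over $k$, the first summand contributes at most $2R^2\sqrt{3/100}\le0.35R^2$. The other two contribute at most

$$\beta\sum_{k=0}^{L-1}\big(\Phi(v_{k+1})+\Psi(z_k)\big)\le\delta/2 .$$

Altogether,

$$\frac1L\sum_{k=1}^L\|e_k\|^2\le R\sqrt\delta+\delta+0.49R^2. \tag{16}$$

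*Step 4: The decrease.* Combining (9), (10), (12), and (16), we find

$$R^2-\delta\le\frac1L\sum_{k=1}^LV_k\le R\sqrt\delta+\delta+0.6R^2 .$$

Thus $R\sqrt\delta+2\delta\ge0.4R^2$. If $\delta<R^2/16$, the left side would be less than $0.375R^2$. Hence $\delta\ge R^2/16$. ■

*Theorem 1:* Let $A$ have full row rank, let $b$ be arbitrary, and let $0<\alpha<4/(2+3\lambda)$. Then every equilibrium of (2) is stable in the sense of Lyapunov, and every trajectory converges to an equilibrium $(x_\infty,y^*)$. If $\Delta_0\le\rho$, then for all $k\ge0$,

$$\Delta_k\le2\exp\Big(-\frac{k}{3200\,\tau(\rho)}\Big)\Delta_0,\qquad \|x_k-x_\infty\|\le3\Delta_k. \tag{17}$$

In particular, $T(\rho)\le7000\,\tau(\rho)$.

*Proof:* Lemma 3 gives $U_k\le3U_0$ for every equilibrium, which proves stability.

By Lemma 2, $\tau=\tau(\rho)$ is finite. Apply Lemma 4 with $L=\lceil100\tau\rceil\le101\tau$. Since $\ln(16/15)>101/1600$,

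$$\Delta_k^2\le W_k\le3\Big(\frac{15}{16}\Big)^{\lfloor k/L\rfloor}\Delta_0^2\le\frac{16}5\exp\Big(-\frac k{1600\tau}\Big)\Delta_0^2 .$$

This proves the first inequality in (17). It also gives $T(\rho)\le\lceil3200\tau\ln8\rceil\le7000\tau$.

Now regard $(x_k,y_k)$ as an initial state and take $x^*=\Pi x_k$. Lemma 3 gives $\|x_j-\Pi x_k\|\le\sqrt3\Delta_k$, and hence $\|x_j-x_k\|\le3\Delta_k$, for all $j\ge k$. So $(x_k)$ is a Cauchy sequence. Its limit lies in $X^*$ and satisfies the second inequality in (17). ■

### D. Lower Bounds

The first two terms of (3) come from planes on which the network is locally linear.

*Lemma 5:* Let $\alpha>0$ be arbitrary and let $x^*\in X^*$. Suppose that a unit vector $h$ vanishes on $E$ and satisfies $Ph=\nu h$, where $\nu\in\{0,1\}$. There is $c>0$ such that, whenever $|\xi|+|\omega|\le c$, one iteration maps $(x^*+\xi h,\,y^*+\omega h)$ to $(x^*+\xi'h,\,y^*+\omega'h)$, where

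$$\begin{pmatrix}\xi'\\\omega'\end{pmatrix}=J_\nu\begin{pmatrix}\xi\\\omega\end{pmatrix},\qquad J_\nu=\begin{pmatrix}1-\alpha\nu-\beta&-\beta\\1-\alpha\nu-\beta&1-\beta\end{pmatrix}.$$

At such a state, $\Delta^2=\xi^2+\beta\omega^2$. A vector $h$ exists for $\nu=1$ if $|E|<m$, and for $\nu=0$ if $|E|<n-m$.

*Proof:* Outside $E$ we have $x_i^*=0$ and $|y_i^*|<1$, while $h$ vanishes on $E$. Thus $g(y^*+x^*+ah)=y^*+ah$ for all sufficiently small real $a$. Substitution in (2) gives $J_\nu$.

The formula for $\Delta$ holds because $h$ is orthogonal to every minimizer. Finally, the range and kernel of $P$ have dimensions $m$ and $n-m$, and vanishing on $E$ imposes $|E|$ linear conditions. ■

*Theorem 2:* Let $A$ have full row rank and let $b$ be arbitrary.

(i) Suppose $|E|<m$. If $\alpha=\alpha^*$, there are nonconstant trajectories of period two. If $\alpha>\alpha^*$, every equilibrium is unstable. Thus the network is both stable and globally convergent if and only if $\alpha<\alpha^*$.

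(ii) Suppose $\alpha<\alpha^*$ and $\rho>0$. Then $T(\rho)\ge\Gamma(\rho)/(32\alpha)$. In addition, $T(\rho)\ge3/(4\beta)$ if $|E|<n-m$, and $T(\rho)\ge1/(9\kappa)$ if $|E|<m$.

Consequently, if $|E|<\min\{m,n-m\}$, then for all $\alpha\in(0,\alpha^*)$ and $\rho>0$,

$$\frac{\tau(\rho)}{43}\le T(\rho)\le7000\,\tau(\rho). \tag{18}$$

*Proof:* (i) The characteristic polynomial $\chi$ of $J_1$ satisfies

$$\chi(-1+u)=u^2-(4-\alpha-2\beta)u+4\kappa. \tag{19}$$

If $\kappa=0$, then $-1$ is an eigenvalue. By Lemma 5, a small multiple of its eigenvector gives a trajectory of period two.

If $\kappa<0$, then $J_1$ has a real eigenvalue below $-1$. An arbitrarily small nonzero multiple of its eigenvector grows geometrically until $|\xi|+|\omega|>c$. Hence the equilibrium $(x^*,y^*)$ is unstable.

(ii) Write $k=T(\rho)$. Take any $x_0$ with $0<\varrho:=\operatorname{dist}(x_0,X^*)\le\rho$, and set $y_0=y^*$ and $x^*=\Pi x_0$. Put $a=\alpha\|Pe_0\|^2$, so that $a\le2\alpha G(x_0)$.

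Take the inner product of the second form of (8) with $e_0$ and sum. Using (5), (6), and Lemma 3(i) and (iii), we get

$$\begin{aligned}
\big\langle(I-\tfrac\alpha2P)(e_0-e_k),e_0\big\rangle
&=\sum_{j=0}^{k-1}\big(\alpha\langle Pw_j,Pe_0\rangle+\beta\langle\zeta_j,e_0\rangle\big)\\
&\le\sum_{j=0}^{k-1}\big(\alpha\|Pw_j\|^2+\beta\Psi(z_j)\big)+k\big(\tfrac a4+\beta\Phi(x_0)\big)\\
&\le\tfrac12(\varrho^2+a)+k\alpha G(x_0).
\end{aligned} \tag{20}$$

By the definition of $T(\rho)$, $\|x_k-\Pi x_k\|\le\varrho/4$. Also, $\langle\Pi x_k-x^*,e_0\rangle\le0$ and $P(\Pi x_k-x^*)=0$. Therefore

$$\langle e_k,e_0\rangle\le\frac{\varrho^2}4,\qquad \frac\alpha2\,|\langle Pe_k,Pe_0\rangle|\le\alpha\|Pe_k\|^2+\frac a{16}\le\frac{\varrho^2}8+\frac a{16}.$$

So the left side of (20) is at least $\frac58\varrho^2-\frac9{16}a$. It follows that

$$\frac{\varrho^2}8\le\frac{17}{16}a+k\alpha G(x_0)\le4k\alpha G(x_0).$$

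Taking the supremum over $x_0$ proves $k\ge\Gamma(\rho)/(32\alpha)$.

For the other two bounds, start on a plane of Lemma 5, close enough to the equilibrium. By stability, the whole trajectory is governed by $J_\nu$. Hence $J_\nu^k$ has norm at most $1/4$ with respect to $(\xi^2+\beta\omega^2)^{1/2}$. If $J_\nu$ has an eigenvalue of modulus at least $1-\epsilon$, with $0<\epsilon\le1$, then

$$1-k\epsilon\le(1-\epsilon)^k\le\tfrac14,\qquad\text{so}\qquad k\ge\frac3{4\epsilon}. \tag{21}$$

For $\beta\le1$, the identity $\det J_0=1-\beta$ gives an eigenvalue of modulus at least $\sqrt{1-\beta}\ge1-\beta$. Thus $k\ge3/(4\beta)$. For $\beta>1$, this bound follows from $k\ge1$.

Next, $\kappa>0$ implies $4-\alpha-2\beta>4/3$. If $\kappa\le1/9$, the polynomial (19) is positive at $u=0$ and negative at $u=6\kappa$. So $J_1$ has an eigenvalue in $(-1,-1+6\kappa)$, and (21) gives $k\ge1/(8\kappa)$. If $\kappa>1/9$, then $k\ge1>1/(9\kappa)$.

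Adding the three bounds gives $\tau(\rho)\le(32+\frac43+9)T(\rho)$. Together with Theorem 1, this proves (18). ■

*Remark 1:* For every $A$, the choice $b=0$ gives $E=\emptyset$. Hence no dictionary admits a larger gain range that is valid for all measurements. The threshold $\alpha^*$ exceeds the bound of [3] by the factor $8(1+\lambda)/(2+3\lambda)\in(8/3,4)$. For the value $\lambda=0.01$ used there, the limit rises from about $0.495$ to about $1.970$. By (3), the gain $\alpha=\alpha^*/2$ minimizes $\tau(\rho)$ to within a factor of two, for every instance and every $\rho$.

*Remark 2:* A smaller weight permits a larger gain, but Theorem 2 gives $T(\rho)\ge3/(8\lambda)$ for every $\alpha<\alpha^*$ when $|E|<n-m$. This agrees with the slowdown for small $\lambda$ reported in [3, Fig. 2(a)].

The term $1/(\alpha\lambda)$ can be removed by rescaling. Replace the arguments of $g$ in (2) by $y_k+x_k/\lambda$ and $y_k+x_{k+1}/\lambda$, and take $\alpha=1/2$. Then $(x_k/\lambda,y_k)$ follows (2) with input $q/\lambda$ and weight $1$. The rescaled objective is $F(\lambda\,\cdot)/\lambda^2$, whose inverse growth constant at radius $\rho/\lambda$ is $\Gamma(\rho)$. Theorem 1 therefore applies with $\tau=14/3+2\Gamma(\rho)$, in the distance $(\operatorname{dist}(x,X^*)^2+\frac{\lambda^2}2\|y-y^*\|^2)^{1/2}$.

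## III. Application to Sparse Signal Reconstruction

This section bounds $|E|$ and $\Gamma$ for noiseless measurements of a sparse signal. Suppose that, for some $\gamma>0$ and a positive integer $\ell$,

$$\frac\gamma2\|h\|^2\le\|Ph\|^2\le\frac{3\gamma}2\|h\|^2\quad\text{whenever }\|h\|_0\le2\ell, \tag{22}$$

where $\|h\|_0$ counts the nonzero entries of $h$.

If $A$ has independent standard Gaussian entries, then $P$ projects onto a uniformly random subspace. By [19, Lemma 2.2] and [20, Th. 5.2], there is an absolute constant $c_0>0$ with the following property: for $\ell\le n$ with $\ell\ln(en/\ell)\le c_0m$, condition (22) holds with $\gamma=m/n$ with probability at least $1-2e^{-c_0m}$.

*Theorem 3:* Let $b=A\hat x$ with $\|\hat x\|_0\le K$ for an integer $K\ge1$. Let (22) hold with $\ell\ge48K$, and let $0<\alpha<\alpha^*$. Then (1) has a unique solution $x^*$, and

$$|E|\le12K,\qquad \Gamma(\rho)\le\max\Big\{\frac{16}\gamma,\frac{12\rho}{\lambda\sqrt\ell}\Big\}. \tag{23}$$

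For $0<\varepsilon<\Delta_0$, we have $\Delta_k\le\varepsilon$ whenever

$$k\ge7000\left[\Big(\frac1{\alpha\lambda}+\frac1\kappa+\frac{16}{\alpha\gamma}\Big)\Big\lceil\log_4\frac{\Delta_0}\varepsilon\Big\rceil+\frac{16\,\Delta_0}{\alpha\lambda\sqrt\ell}\right]. \tag{24}$$

If also $x^*\ne0$ and $12K<\min\{m,n-m\}$, then for $0<\rho\le\lambda\sqrt\ell/\gamma$, the time $T(\rho)$ lies between two positive absolute multiples of

$$\frac1{\alpha\lambda}+\frac1\kappa+\frac1{\alpha\gamma}.$$

*Proof:* The estimates (23) use the block decomposition of [21] and a standard argument for the sparsity of the Lasso [22]. Write $h_S$ for the vector that agrees with $h$ on $S$ and vanishes elsewhere.

Let $|S|\le\ell$. Split $S^c$ into blocks $S_1,S_2,\dots$ of size $\ell$, the last possibly smaller, in decreasing order of $|h_i|$. Then $\sum_{j\ge2}\|h_{S_j}\|\le\|h_{S^c}\|_1/\sqrt\ell$. Applying the lower bound in (22) on $S\cup S_1$ and the upper bound on the other blocks gives

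$$\|h\|\le\sqrt{2/\gamma}\,\|Ph\|+3\|h_{S^c}\|_1/\sqrt\ell\qquad\text{for all }h. \tag{25}$$

Take $x^*\in X^*$, $h=\hat x-x^*$, and $S=\operatorname{supp}\hat x$. By (4), $Ph=\lambda y^*$, and in particular $Py^*=y^*$. Hence

$$\lambda\|y^*\|^2=\langle y^*,h\rangle\le\|\hat x\|_1-\|x^*\|_1\le\|h_S\|_1-\|h_{S^c}\|_1 .$$

Both $\lambda\|y^*\|^2$ and $\|h_{S^c}\|_1$ are therefore at most $\sqrt K\|h\|$. Since $3\sqrt{K/\ell}\le1/2$, inequality (25) gives $\|h\|\le2\sqrt{2/\gamma}\,\lambda\|y^*\|$. It follows that $\|y^*\|^2\le8K/\gamma$.

For any set $S'$ of at most $\ell$ indices,

$$\|y^*_{S'}\|^2=\langle y^*,Py^*_{S'}\rangle\le\sqrt{3\gamma/2}\,\|y^*\|\,\|y^*_{S'}\|,$$

so $\|y^*_{S'}\|^2\le12K$. Consequently, $\Lambda=\{i:|y_i^*|>1/2\}$ has fewer than $48K$ elements, and its subset $E$ has at most $12K$.

Outside $\Lambda$, the vector $x^*$ vanishes, so $\Phi(x)\ge\frac12\|(x-x^*)_{\Lambda^c}\|_1$ for all $x$. By (25) with $S=\Lambda$ and by (6),

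$$\|x-x^*\|\le2\sqrt{G(x)/\gamma}+\frac{6G(x)}{\lambda\sqrt\ell}.$$

This proves uniqueness. As in Lemma 2, it also gives the bound on $\Gamma$ in (23).

To obtain (24), apply Theorem 1 successively at the radii $4^{-j}\Delta_0$, $0\le j<\lceil\log_4(\Delta_0/\varepsilon)\rceil$. These radii sum to at most $4\Delta_0/3$.

Finally, suppose $x_i^*\ne0$ for some $i$. Increasing $|x_i^*|$ by $u>0$ gives a point $x$ with $\Phi(x)=0$ and $G(x)\le3\gamma u^2/4$. Thus $4/(3\gamma)\le\Gamma(\rho)\le16/\gamma$ for $\rho\le\lambda\sqrt\ell/\gamma$. The last assertion follows from (18). ■

*Remark 3:* Consider a Gaussian dictionary satisfying (22) with $\gamma=m/n$, and take $\lambda\le1$ and $\alpha=\alpha^*/2$. Under all the hypotheses of Theorem 3, the convergence time near the solution has exact order $1/\lambda+n/m$. By (24), a distant initial state costs an additional $O(\Delta_0/(\lambda\sqrt\ell))$ iterations.

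## IV. Conclusion

The projection neural network (2) converges on every instance of (1) for $\alpha<4/(2+3\lambda)$, at an exponential rate that is uniform on bounded sets of initial states. When fewer than $\min\{m,n-m\}$ outputs are saturated at equilibrium, this gain range is exact, and the convergence time has the order (3) at every radius. The numerical constants have not been optimized. For instances with more saturated outputs, the upper bound and the lower bound $\Gamma(\rho)/(32\alpha)$ still hold, but the remaining terms of (3) are proved necessary only under the conditions of Theorem 2(ii).

## Appendix

*Proof of Lemma 3:*

(i) Since $\langle e_{k+1},Pe_k\rangle=\|Pw_k\|^2-\frac14\|Pd_k\|^2$, equation (8) gives

$$\begin{aligned}
\|e_{k+1}\|^2-\|e_k\|^2&=2\langle e_{k+1},d_k\rangle-\|d_k\|^2\\
&=-2\alpha\|Pw_k\|^2-\|d_k\|^2+\tfrac\alpha2\|Pd_k\|^2-2\beta\langle e_{k+1},\zeta_k\rangle .
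\end{aligned} \tag{26}$$

Because $\zeta_k=\eta_{k+1}-t_k$, the last inner product is

$$\langle e_{k+1},\zeta_k\rangle=\Psi(z_k)+\langle x_{k+1},\eta_{k+1}\rangle-\langle x_{k+1},t_k\rangle .$$

We have $x_{k+1}=v_{k+1}+\eta_{k+1}-\eta_k$ and $\eta_{k+1}-\eta_k=r_k+t_k$. Lemma 1(i) gives $\langle v_{k+1},\eta_{k+1}\rangle=\Phi(v_{k+1})$. Thus

$$2\langle x_{k+1},\eta_{k+1}\rangle=2\Phi(v_{k+1})+\|\eta_{k+1}\|^2-\|\eta_k\|^2+\|r_k+t_k\|^2 .$$

We also have $x_{k+1}=(y_k+x_k-z_k)+r_k+d_k$. Since $y_{k+1}\in\Omega$, Lemma 1(i) gives $\langle y_k+x_k-z_k,t_k\rangle\le0$. Hence $\langle x_{k+1},t_k\rangle\le\langle r_k+d_k,t_k\rangle$. Now

$$\|r_k+t_k\|^2-2\langle r_k+d_k,t_k\rangle=\|r_k\|^2+\|s_k\|^2-\|d_k\|^2 .$$

Substituting these relations into (26) yields

$$U_{k+1}+D_k\le U_k+\tfrac\beta4\|d_k\|^2-\beta\|r_k\|^2-\beta\|s_k\|^2 .$$

Adding $M_{k+1}$, we obtain

$$V_{k+1}+D_k\le U_k+\tfrac12\|d_k\|^2-\beta\|r_k\|^2 .$$

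It remains to show that $\frac12\|d_k\|^2-\beta\|r_k\|^2\le M_k$. This holds by definition for $k=0$.

For the later indices, subtract consecutive instances of (8) and use $z_{k+1}-z_k=r_{k+1}+d_k-s_k$. With $\theta=1-3\beta/4$, the result is

$$-d_{k+1}=\theta\Big(\frac\alpha\theta P-I\Big)d_k+\frac\beta2\,(2r_{k+1})+\frac\beta4\,(d_k-4s_k). \tag{27}$$

The weights $\theta$, $\beta/2$, and $\beta/4$ are positive and sum to one. Since $\kappa>0$ means $\alpha<2\theta$, the matrix $\frac\alpha\theta P-I$ has norm at most one. Lemma 1(ii) gives

$$\|d_k-4s_k\|^2\le\|d_k\|^2+8\|s_k\|^2 .$$

Convexity of the squared norm in (27) therefore implies

$$\|d_{k+1}\|^2\le\big(1-\tfrac\beta2\big)\|d_k\|^2+2\beta\|r_{k+1}\|^2+2\beta\|s_k\|^2=2M_{k+1}+2\beta\|r_{k+1}\|^2,$$

as required.

(ii) By (4) and Lemma 1(ii), $\|\zeta_0\|\le\|e_0\|+\|\eta_0\|$. Hence (8) gives

$$\|d_0\|^2\le\big((\alpha+\beta)\|e_0\|+\beta\|\eta_0\|\big)^2\le\big((\alpha+\beta)^2+\beta\big)U_0 .$$

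Since $\alpha+\beta<2-\beta/2$, the coefficient is less than $4-\beta+\beta^2/4<4$. So $M_0\le2U_0$.

(iii) If $y_0=y^*$, then $\zeta_0=r_0$. Convexity with the weights $1-\beta/2$ and $\beta/2$ gives

$$\|d_0\|^2=\|\alpha Pe_0+\beta r_0\|^2\le\frac{\alpha^2}{1-\beta/2}\|Pe_0\|^2+2\beta\|r_0\|^2 .$$

Since $1-\beta/2\ge\alpha/2$, it follows that $M_0\le\alpha\|Pe_0\|^2$. ■
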